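# CPD-Constrained Kernel Machines Need Constant, Linear or Exponential Rank to Be Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel machines whose weights form a Canonical Polyadic Decomposition (CPD) or a Tensor Train (TT) are known to converge to a Gaussian Process (GP) as their ranks grow. In this paper we determine how far the choice of prior can improve this convergence, as a function of the input dimension $D$. We allow every joint distribution of the cores that reproduces the covariance of the GP. The smallest CPD rank which reaches a fixed accuracy is then $\Theta(1)$, $\Theta(D)$ or $e^{\Theta(D)}$, according to whether the one-dimensional kernel is the covariance of random signs, of random complex phases but not of signs, or of neither. For i.i.d. priors we find the exact exponential growth rate, which is positive outside the first class. In contrast, a TT rank independent of $D$ suffices for every kernel.

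## 1 Introduction

*Tensor Networks* (TNs) make it possible to train kernel machines with exponentially many basis functions, because the weights are stored as a small number of cores. The two most common formats are the *Canonical Polyadic Decomposition* (CPD) and the *Tensor Train* (TT).

Wesel and Batselier [1] connected these models to *Gaussian Processes* (GPs). They proved that, under i.i.d. priors on the cores, both models converge to the GP of the underlying product kernel as the ranks tend to infinity. In their experiments the number of parameters needed grows rapidly with the input dimension $D$, and they judge the convergence too slow for approximating GP priors.

Those experiments use Gaussian cores, whereas the limit theorems prescribe only two moments. Other distributions might converge much faster, and dependent cores might be faster still. The second possibility is the harder one to rule out, since the terms of a CPD can be arbitrarily large and cancel each other.

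In this paper we optimize over all these priors. We prove that the optimal CPD rank grows with $D$ in one of exactly three ways, and that a convex condition on the one-dimensional kernel decides which. For example, the kernel $1+xy+x^2y^2$ needs rank $\Theta(D)$, while $1+xy+x^3y^3$ needs rank $e^{\Theta(D)}$. The main work lies in the two lower bounds. They hold regardless of cancellations, and the only Gaussian behavior they use is that a single output does not tend to zero.

Section 2 fixes the setting and Section 3 states the results. We classify common kernels in Section 4, discuss earlier work in Section 5 and conclude in Section 6. Notation and cited results are in Appendix A, and the proofs are in Appendix B.

## 2 Background

### 2.1 Product Kernels

Let $k$ be a kernel of finite rank $M$ on a set $\mathcal X$, with $k(x,x)>0$. This covers finite basis function expansions, as well as arbitrary kernels on a finite grid. We absorb the prior covariance into the basis functions and normalize the outputs to unit variance. Neither step changes any tensor rank, and we obtain

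$$k(x,y)=\varphi(x)^{\mathrm T}\varphi(y),\qquad \|\varphi(x)\|=1,\qquad \operatorname{span}\varphi(\mathcal X)=\mathbb R^M .$$

The target is the centered GP on $\mathcal X^D$ with covariance $k_D(\mathbf x,\mathbf y)=\prod_{d=1}^D k(x_d,y_d)$. The kernel $k$ stays fixed as $D$ grows.

### 2.2 Tensor Network-Constrained Kernel Machines

**Definition 2.1 (Models [1]).** A CPD model of rank $R$ is a function

$$f(\mathbf x)=\sum_{r=1}^R\prod_{d=1}^D \varphi(x_d)^{\mathrm T}w^{(d)}_r,\qquad w_r^{(d)}\in\mathbb R^M .$$

The vectors $w^{(d)}_1,\dots,w^{(d)}_R$ are the columns of its $d$-th core. A TT model of rank $R$ is a scalar-valued product $Z^{(1)}(x_1)\cdots Z^{(D)}(x_D)$ of real matrices with at most $R$ rows and columns, where the entries of $Z^{(d)}(x)$ are linear in $\varphi(x)$.

**Definition 2.2 (Priors).** A *prior* is any joint distribution of the cores. It is *calibrated* if $\mathbb Ef(\mathbf x)=0$ and $\mathbb Ef(\mathbf x)f(\mathbf y)=k_D(\mathbf x,\mathbf y)$ for all inputs. A CPD prior is *i.i.d.* if its columns are independent, identically distributed within each core, centered, and have covariance $R^{-1/D}\mathrm I$.

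The i.i.d. priors are those of [1, Theorem 3.1], and they are calibrated.

**Definition 2.3 (Accuracy).** A prior is *$(N,\varepsilon)$-accurate* if, at any $N$ inputs, the joint law of the outputs is within Wasserstein distance $W_1\le\varepsilon$ of that of the GP.

Fix any $N\ge1$ and $0<\varepsilon<\sqrt{2/\pi}$. The upper limit is the error of the zero function at one input. We write $R_{\rm CPD}(D)$ and $R_{\rm TT}(D)$ for the smallest ranks that admit a calibrated $(N,\varepsilon)$-accurate prior. We write $R_{\rm iid}(D)$ for the smallest CPD rank that admits an i.i.d. one.

### 2.3 Sign and Phase Kernels

**Definition 2.4.** The kernel $k$ is a *phase kernel* if there is a random $w\in\mathbb C^M$ with $\mathbb Eww^*=\mathrm I$ such that $\xi(x)=\varphi(x)^{\mathrm T}w$ has modulus one for all $x$. It is a *sign kernel* if $w$ can be taken real.

In both cases $k(x,y)=\mathbb E\,\xi(x)\overline{\xi(y)}$. When $\mathcal X$ is finite, every process with these second moments has the form $\varphi(x)^{\mathrm T}w$. The sign kernels then form the cut polytope [2], and the phase kernels are the real members of its complex analogue [3].

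## 3 The Rank Needed to Reach the GP

We begin with the classification.

**Theorem 3.1 (Optimal ranks).** *For every kernel $k$, every $N\ge1$ and every $0<\varepsilon<\sqrt{2/\pi}$, the optimal ranks grow as follows when $D\to\infty$.*

| One-dimensional kernel | $R_{\rm iid}(D)$ | $R_{\rm CPD}(D)$ | $R_{\rm TT}(D)$ |
|---|---|---|---|
| sign kernel | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| phase kernel, not a sign kernel | $e^{h(k)D+o(D)}$ | $\Theta(D)$ | $\Theta(1)$ |
| not a phase kernel | $e^{h(k)D+o(D)}$ | $e^{\Theta(D)}$ | $\Theta(1)$ |

*The constant $h(k)$ is defined in (1) and is positive in the last two rows. Implied constants may depend on $k$, $N$ and $\varepsilon$.*

*Proof.* See Appendix B.7. ∎

The lower bounds on $R_{\rm CPD}$ come from a stronger statement. If the rank is too small, the output at a typical grid point tends to zero in probability, even when its variance is one.

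**Theorem 3.2 (Collapse at low rank).** *Suppose that either*

1. *$k$ is not a phase kernel and $L=\log R$, or*
2. *$k$ is not a sign kernel and $L=R$.*

*There are a set $Y\subseteq\mathcal X$ of $n\le M(M+1)/2$ points and a constant $c>0$, depending only on $k$, such that every calibrated prior on CPD models of rank $R$ satisfies*

$$\frac1{n^D}\sum_{\mathbf x\in Y^D}\mathbb E|f(\mathbf x)|\le 2\exp\left(-c\min\left\{\sqrt D,\ \frac DL\right\}\right).$$

*Here $D/0=\infty$. Instead of calibration it suffices that the second moment matrix of $f$ on $Y^D$ is at most $K^{\otimes D}$ in the semidefinite order, where $K$ is the kernel matrix of $Y$. In case 1 it suffices that all unfoldings of the tensor $f|_{Y^D}$ have rank at most $R$.*

*Proof.* See Appendices B.1 to B.4. ∎

The idea is as follows. Suppose a tensor has entries of comparable size and unfoldings of low rank. Changing one of its indices then has almost the same effect as an orthogonal transformation of a randomly chosen group of other modes. We choose disjoint groups for the $n$ values of that index, so that the transformations commute. Their joint eigenvalues are random phases which reproduce the kernel. For a real CPD of rank $o(D)$, a second argument replaces these phases by signs.

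The matching constructions are simple.

**Theorem 3.3 (Priors of small rank).** *For every $J\ge1$ there are*

1. *an i.i.d. CPD prior of rank $J$, if $k$ is a sign kernel;*
2. *a CPD prior of rank $(D+1)J$, if $k$ is a phase kernel;*
3. *a TT prior of rank $2^MJ$, for every $k$.*

*Each is calibrated, has an exactly standard normal output at every input, and is $(N,(N^3/J)^{1/4})$-accurate for all $N$.*

*Proof.* See Appendix B.5. ∎

### 3.1 Convergence Rates under I.I.D. Priors

For a random $w\in\mathbb R^M$ with $\mathbb Eww^{\mathrm T}=\mathrm I$, put $\xi(x)=\varphi(x)^{\mathrm T}w$ and define

$$h(w)=\sup_{x\in\mathcal X}\mathbb E\left[\xi(x)^2\log\xi(x)^2\right],\qquad h(k)=\inf_w h(w).\tag{1}$$

**Theorem 3.4 (Exact exponent).** *The limit of $D^{-1}\log R_{\rm iid}(D)$ exists and equals $h(k)$. The infimum in (1) is attained, and $h(k)=0$ if and only if $k$ is a sign kernel.*

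*Proof.* See Appendix B.6. ∎

Corollary 3.3 of [1] gives the CPD rate $\mathcal O((MD/P)^{1/2})=\mathcal O(R^{-1/2})$, where $P=MDR$ counts the parameters. Read as a bound on $W_1$ that is uniform over the inputs, its implied constant must therefore be at least $e^{h(k)D/2-o(D)}$, however the i.i.d. prior is chosen.

### 3.2 Consequences for the Choice of Prior and Network

The proof of Theorem 3.4 also applies with the law of the columns held fixed. Gaussian columns have $h(w)=2-\gamma_{\rm E}-\log2$, where $\gamma_{\rm E}$ is Euler's constant, so they need rank $(2.07\ldots+o(1))^D$.

For a phase kernel, take $w$ from Definition 2.4 and use the column $\sqrt2\operatorname{Re}(e^{i\theta}w)$ with $\theta$ uniform. Every $\xi(x)$ is then distributed as $\sqrt2\cos\theta$, which gives

$$h(k)\le \mathbb E\left[2\cos^2\theta\,\log(2\cos^2\theta)\right]=1-\log 2.\tag{2}$$

A better i.i.d. prior thus lowers the base to at most $e/2\approx1.36$. Dependence between the columns removes the exponential altogether.

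For the remaining kernels no calibrated prior removes it. Complex cores do not help either, because the real part of a complex CPD of rank $R$ has unfoldings of rank at most $2R$. For exactly these kernels, TT keeps an exponential advantage over CPD after both priors have been optimized.

## 4 Examples

**Laplace kernel.** On a finite subset of $\mathbb R$, the kernel $e^{-|x-y|/\ell}$ is a sign kernel. Take a sign that flips at the points of a Poisson process of rate $1/(2\ell)$.

**Gaussian kernel.** On a finite grid, $e^{-(x-y)^2/2\ell^2}$ is a phase kernel, with $\xi(x)=e^{i\omega x}$ and $\omega$ normal. Every sign kernel satisfies $k(x,y)+k(y,z)-k(x,z)\le1$, because every triple of signs does. On three equispaced points with spacing at most $\ell$, the left side is $2\rho-\rho^4$ for some $\rho\in[e^{-1/2},1)$, and this exceeds one. On such grids the optimal rank is $\Theta(D)$, while i.i.d. priors need exponential rank.

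**Continuous basis functions.** A continuous sign-valued function on an interval is constant. Hence continuous basis functions with $M\ge2$ never give a sign kernel on an interval. This includes the Hilbert-space basis in the experiments of [1]. For that basis, every i.i.d. prior needs exponential rank and every calibrated prior needs at least linear rank.

**Affine kernel.** For $1+xy$ on $\mathbb R$ we have $\varphi=(\cos t,\sin t)$ with $t=\arctan x$, so this is a phase kernel. Averaging $\xi^2\log\xi^2$ over $t$ gives $u\log u+(1-\log2)u$, where $u=\|w\|^2/2$ has mean one. By Jensen's inequality, (2) is an equality. Hence $R_{\rm iid}(D)=(e/2+o(1))^D$.

**Polynomial kernels.** The kernel $1+xy+x^2y^2$ is a phase kernel. Choose $x^2+e^{i\pi/3}$ with probability $2/3$ and $x^2+i\sqrt3\,x-1$ with probability $1/3$, and then conjugate with probability $1/2$. Both polynomials have squared modulus $1+x^2+x^4$, and the mixture has the required second moments.

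The kernel $1+xy+x^3y^3$ is not a phase kernel on any interval. The identity $|a+bx+cx^3|^2=1+x^2+x^6$ would make $a,b,c$ three orthonormal vectors in the plane.

More generally, suppose that $M\ge3$ and the matrices $\varphi(x)\varphi(x)^{\mathrm T}$ span all symmetric matrices. Then $|\xi|\equiv1$ forces $\operatorname{Re}(ww^*)=\mathrm I$, although this matrix has rank at most two. The exponential class is therefore generic when $M\ge3$ and $|\mathcal X|\ge M(M+1)/2$. A six-point example appears in [3, Proposition 3.6].

## 5 Related Work

The closest work is [1]. GP limits of TNs were also studied by Guo and Draper [4]. Wang, Liu and Yu [5] recently bounded the deviations from Gaussian moments for Haar-random matrix product states. These works analyze prescribed families of priors, and we know of no earlier lower bound that covers dependent ones.

In sketching, Gaussian TT maps are known to avoid the exponential dependence on the order from which rank-one maps suffer [6, 7], and complex factors improve the base of that exponential [8]. Meyer, Swartworth and Woodruff [9] prove exponential lower bounds for algorithms that use rank-one queries, under a conditioning assumption. Theorem 3.2 concerns a different problem and needs no such assumption.

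For one fixed factor distribution, the limit laws of sums of exponentially many random products are classical [10, 11]. What Theorem 3.4 adds is the optimization over vector-valued priors, which may vary with $d$ and $D$.

Unfoldings have been used to show that generic hierarchical and TT tensors have exponential CPD rank [12, 13]. In our setting the designer of the prior chooses the tensors, so genericity is not available. The first two rows of Theorem 3.1 show that the conclusion can indeed fail.

The constructions adapt known devices: random Fourier features [14], short real expansions of the sine of a sum [15], and Tsirelson's representation of inner products by anticommuting matrices [16], in the form of [3, Theorem 3.1].

The lower bounds borrow from quantum information. Lemma B.2 combines strong subadditivity [17] with the real form of Uhlmann's theorem [18]. Assigning different inputs to disjoint parties is the standard proof of the monogamy of Bell correlations [19]. Lemma B.4 is a probabilistic variant of the substitution method for tensor rank [20].

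## 6 Conclusion

We determined the order of growth of the rank that CPD- and TT-constrained kernel machines need to approximate their GP under the best calibrated prior. For CPD it is constant, linear or exponential in $D$, depending on the kernel. For TT it is always constant.

The results are asymptotic for a fixed kernel, and we have not optimized their constants. Two questions remain open: the exact exponent of $R_{\rm CPD}$ in the third class, and whether comparable lower bounds follow from accuracy alone, without control of second moments.

## A Notation and Cited Results

Logarithms are natural. The Frobenius and nuclear norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. The distance $W_1$ is the smallest expected Euclidean distance over all couplings. An *unfolding* of a tensor is the matrix whose rows are indexed by any subset of the modes and whose columns are indexed by the other modes.

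For a real vector $g$ indexed by an $n$-point set $Y$, we write

$$\operatorname{Var}g=\min_{c\in\mathbb R}\frac1n\sum_x(g(x)-c)^2=\frac1{2n^2}\sum_{x,y}(g(x)-g(y))^2 .$$

The entrywise modulus of a vector $a$ is $|a|$.

A *density matrix* is a positive semidefinite matrix $\omega$ of trace one. Its entropy $S(\omega)=-\operatorname{tr}\omega\log\omega$ is at most $\log\operatorname{rank}\omega$. We also write $S(p)$ for the Shannon entropy of a distribution $p$.

We use three published inequalities.

* **Strong subadditivity [17].** For a density matrix on a threefold tensor product and its partial traces, $S(\omega_{123})-S(\omega_3)\le[S(\omega_{13})-S(\omega_3)]+[S(\omega_{23})-S(\omega_3)]$.
* **Powers–Størmer [21].** For positive semidefinite $P$ and $Q$, $\|P^{1/2}-Q^{1/2}\|_{\rm F}^2\le\|P-Q\|_*$.
* **Von Bahr–Esseen [22].** For independent centered $X_r$ and $1\le p\le2$, $\mathbb E|\sum_rX_r|^p\le2\sum_r\mathbb E|X_r|^p$.

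## B Proofs

### B.1 A Separating Inequality

Choose $Y\subseteq\mathcal X$ so that the matrices $\varphi(x)\varphi(x)^{\mathrm T}$, $x\in Y$, form a basis of the span of all such matrices. Then $n=|Y|\le M(M+1)/2$, and a quadratic form that vanishes on $\varphi(Y)$ vanishes on $\varphi(\mathcal X)$. In particular, $\varphi(Y)$ spans $\mathbb R^M$. Let $K$ be the kernel matrix of $Y$.

**Lemma B.1.** *Suppose that $\mathbb F=\mathbb C$ and $k$ is not a phase kernel, or that $\mathbb F=\mathbb R$ and $k$ is not a sign kernel. Then $n\ge2$, and there is a real symmetric matrix $B$ with $\gamma:=\operatorname{tr}(BK)>0$ and*

$$a^*Ba\le\operatorname{Var}|a|\qquad\text{for all }a\in\mathbb F^Y.\tag{3}$$

*Proof.* Let $\mathcal C$ be the convex hull of the matrices $\operatorname{Re}(zz^*)$, where $z\in\mathbb F^Y$ has entries of modulus one. This set is compact.

Suppose that $K=\sum_jp_j\operatorname{Re}(z_jz_j^*)\in\mathcal C$ with all $p_j>0$. Each $z_j$ is orthogonal to $\ker K$, so $z_j(x)=\varphi(x)^{\mathrm T}w_j$ for some $w_j\in\mathbb F^M$. Since $\varphi(Y)$ spans $\mathbb R^M$, we have $\sum_jp_j\operatorname{Re}(w_jw_j^*)=\mathrm I$. The quadratic form $\operatorname{Re}(w_jw_j^*)-\mathrm I$ vanishes on $\varphi(Y)$, hence on $\varphi(\mathcal X)$. Drawing $w_j$ and $\overline{w_j}$ with probability $p_j/2$ each then satisfies Definition 2.4, a contradiction.

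Thus $K\notin\mathcal C$, which also forces $n\ge2$. Separate $K$ strictly from $\mathcal C$ by a real symmetric matrix $B_0$. All the matrices involved have trace $n$. After subtracting a multiple of the identity we therefore have $\operatorname{tr}(B_0K)>0$, and $z^*B_0z<0$ whenever $|z|$ is a nonzero constant.

The unit vectors $a$ with $a^*B_0a\ge0$ form a compact set on which $\operatorname{Var}|a|$ is positive, say at least $v>0$. By homogeneity, $B=vB_0/\|B_0\|_{\rm F}$ satisfies (3). ∎

### B.2 Slices of a Tensor with Low-Rank Unfoldings

In this subsection and the next, $\psi$ is a real tensor of unit norm, each of its indices ranges over $Y$, and all its unfoldings have rank at most $R$.

The squared entries of $\psi$ form a probability distribution. For a set $I$ of modes, let $p_I$ be its marginal and put

$$\delta_I=|I|\log n-S(p_I).$$

This measures how far $p_I$ is from uniform. If $A\subseteq I$, then $\delta_A\le\delta_I$.

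Given a mode $d$, let $\psi_x$ be $\sqrt n$ times the slice of $\psi$ whose $d$-th index equals $x$. Let $G_d(x,y)=\langle\psi_x,\psi_y\rangle$ be the Gram matrix of these slices. For a set of modes $A\ni d$, define

$$\Delta(d,A)=\frac1{n^2}\sum_{x,y\in Y}\min_U\|\psi_x-U\psi_y\|^2 .$$

Here $U$ ranges over the orthogonal maps that act jointly on the modes in $A\setminus\{d\}$ and as the identity on the other modes. If $A=\{d\}$, this means $U=\pm1$.

**Lemma B.2.** *For every nonempty set $A$ of modes,* $\ \sum_{d\in A}\Delta(d,A)\le2(\log R+\delta_A)$.

*Proof.* Let $C$ be the set of modes outside $A$. For $u\in Y^A$, let $v_u\in\mathbb R^{Y^C}$ be the part of $\psi$ whose indices in $A$ equal $u$.

The block diagonal density matrix $\omega=\bigoplus_uv_uv_u^{\mathrm T}$ has entropy $S(p_A)$. Its partial trace over $A$ is $\sigma=\sum_uv_uv_u^{\mathrm T}$, which has rank at most $R$. Let $\omega_d$ be its partial trace over $A\setminus\{d\}$. Repeated use of strong subadditivity gives $S(\omega)-S(\sigma)\le\sum_{d\in A}[S(\omega_d)-S(\sigma)]$. With $\iota_d=\log n+S(\sigma)-S(\omega_d)$, this reads

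$$\sum_{d\in A}\iota_d\le S(\sigma)+\delta_A\le\log R+\delta_A.\tag{4}$$

It remains to show that $\Delta(d,A)\le2\iota_d$. Fix $d\in A$. Write $\psi_x$ as a matrix $P_x$ with rows indexed by the modes in $C$ and columns by those in $A\setminus\{d\}$, and put $\sigma_x=P_xP_x^{\mathrm T}$. Then $\omega_d=\frac1n\bigoplus_x\sigma_x$ and $\sigma=\frac1n\sum_x\sigma_x$. Therefore

$$\iota_d=\operatorname{tr}\omega_d(\log\omega_d-\log\tau),\qquad \tau=\frac1n\bigoplus_x\sigma .$$

Let $p_i$ and $q_j$ be the eigenvalues of $\omega_d$ and $\tau$, and let $c_{ij}$ be the squared inner products of their orthonormal eigenvectors. From $-\log u\ge1-u$ we obtain

$$\iota_d=\sum_{i,j}c_{ij}\,p_i\log\frac{p_i}{q_j}\ \ge\ 2-2\sum_{i,j}c_{ij}\sqrt{p_iq_j}=\|\omega_d^{1/2}-\tau^{1/2}\|_{\rm F}^2=\frac1n\sum_x\|\sigma_x^{1/2}-\sigma^{1/2}\|_{\rm F}^2.\tag{5}$$

By the singular value decomposition,

$$\min_U\|\psi_x-U\psi_y\|^2=\operatorname{tr}\sigma_x+\operatorname{tr}\sigma_y-2\|P_y^{\mathrm T}P_x\|_* .$$

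The matrices $P_y^{\mathrm T}P_x$ and $\sigma_y^{1/2}\sigma_x^{1/2}$ have the same nonzero singular values, namely the square roots of the nonzero eigenvalues of $\sigma_x\sigma_y$. The nuclear norm is at least the trace, so the minimum is at most $\|\sigma_x^{1/2}-\sigma_y^{1/2}\|_{\rm F}^2$.

In a Euclidean space, the mean squared distance between pairs from a finite family is at most twice its mean squared distance to any fixed point. Together with (5), this gives $\Delta(d,A)\le2\iota_d$, and (4) completes the proof. ∎

### B.3 Two Rank Inequalities

**Lemma B.3 (Unfolding rank).** *If $B$ satisfies (3) with $\mathbb F=\mathbb C$, then for every nonempty set $I$ of modes,*

$$\sum_{d\in I}\operatorname{tr}(BG_d)\le2n(\log R+\delta_I).$$

*Proof.* Put $b=|I|$ and $m=\lceil b/n\rceil$, so that $n(m-1)\le b-1$. Fix $d\in I$, a point $y\in Y$, and pairwise disjoint sets $T_x\subseteq I\setminus\{d\}$ of size $m-1$, one for each $x\in Y$. Let $V_x$ minimize $\|\psi_x-U\psi_y\|$ among the orthogonal maps $U$ on the modes in $T_x$.

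The maps $V_x$ are normal and they commute. They therefore have a common orthonormal eigenbasis $(e_j)$ over $\mathbb C$, with eigenvalues of modulus one. Put $a_j(x)=e_j^*\psi_x$. Then $G_d=\sum_ja_ja_j^*$ and $|e_j^*V_x\psi_y|=|a_j(y)|$. Hence

$$\operatorname{tr}(BG_d)\le\sum_j\operatorname{Var}|a_j|\le\frac1n\sum_x\sum_j\big(|a_j(x)|-|a_j(y)|\big)^2\le\frac1n\sum_x\|\psi_x-V_x\psi_y\|^2 .$$

Now choose $d$, $y$ and the family $(T_x)$ uniformly at random. For each $x$, the set $A=T_x\cup\{d\}$ is a uniform $m$-subset of $I$, and $d$ is uniform in $A$. The right side therefore has mean $\mathbb E\Delta(d,A)$, which is at most $2(\log R+\delta_I)/m$ by Lemma B.2. The left side has mean $\frac1b\sum_{d\in I}\operatorname{tr}(BG_d)$. The claim follows because $b/m\le n$. ∎

**Lemma B.4 (Real CPD rank).** *If $\psi$ is a sum of $R$ real rank-one tensors and $B$ satisfies (3) with $\mathbb F=\mathbb R$, then for every nonempty set $I$ of modes,*

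$$\sum_{d\in I}\operatorname{tr}(BG_d)\le10R+4\delta_I .$$

*Proof.* Write $\psi=\sum_{r=1}^Rc_r\bigotimes_du_{r,d}$ with real unit vectors $u_{r,d}$. Fix an ordering $d_1,\dots,d_b$ of $I$.

*A tree of projections.* For each binary word $\eta$ of length $t-1$ we define an orthogonal projection $\Pi_\eta$ on the modes $d_1,\dots,d_{t-1}$. The empty word has the identity. If $t\le b$ and $\eta$ contains $j$ ones, put $u_\eta=u_{\min(j+1,R),\,d_t}$ and

$$\Pi_{\eta0}=\Pi_\eta\otimes u_\eta u_\eta^{\mathrm T},\qquad\Pi_{\eta1}=\Pi_\eta\otimes(\mathrm I-u_\eta u_\eta^{\mathrm T}).$$

The projections at each level are mutually orthogonal and sum to the identity. The numbers $\|\Pi_\eta\psi\|^2$ are thus the prefix probabilities of a random word. Let $\kappa_t$ be the probability that its $t$-th letter is one.

For $r\le R$, the $r$-th one in a word annihilates the $r$-th term of $\psi$. Words with $R$ or more ones therefore have probability zero, and

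$$\sum_t\kappa_t\le R.\tag{6}$$

*One level of the tree.* Fix $t$, take slices along $d=d_t$, and let $A_t=\{d_t,\dots,d_b\}$. For words $\eta$ of length $t-1$, put

$$G^\eta(x,y)=\langle\Pi_\eta\psi_x,\Pi_\eta\psi_y\rangle,\qquad g_\eta(x)=\|\Pi_\eta\psi_x\| .$$

Then $\sum_\eta G^\eta=G_d$. Take a spectral decomposition $G^\eta=\sum_ja_ja_j^{\mathrm T}$ with real orthogonal vectors $a_j$, of which $a_1$ is the longest. We have

$$\rho_\eta:=\frac1n\sum_{j\ge2}\|a_j\|^2\le\frac1n\left(\operatorname{tr}G^\eta-u_\eta^{\mathrm T}G^\eta u_\eta\right)=\|\Pi_{\eta1}\psi\|^2 .$$

Since $g_\eta^2=\sum_ja_j^2$ entrywise, we have $(g_\eta-|a_1|)^2\le\sum_{j\ge2}a_j^2$. It follows that $\operatorname{Var}|a_1|\le2\operatorname{Var}g_\eta+2\rho_\eta$. Also $\sum_{j\ge2}\operatorname{Var}|a_j|\le\rho_\eta$. By (3),

$$\operatorname{tr}(BG^\eta)\le2\operatorname{Var}g_\eta+3\|\Pi_{\eta1}\psi\|^2 .$$

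An orthogonal map $U$ on the modes in $A_t\setminus\{d\}$ commutes with each $\Pi_\eta$. Thus $\|\Pi_\eta U\psi_y\|=g_\eta(y)$, and so

$$\sum_\eta\big(g_\eta(x)-g_\eta(y)\big)^2\le\|\psi_x-U\psi_y\|^2 .$$

Minimizing over $U$ and averaging over $x$ and $y$ gives $\sum_\eta2\operatorname{Var}g_\eta\le\Delta(d,A_t)$. Therefore

$$\operatorname{tr}(BG_{d_t})\le\Delta(d_t,A_t)+3\kappa_t.\tag{7}$$

*Averaging.* Sum (7) over $t\le m=\lceil b/2\rceil$ and average over all orderings. For these $t$ we have $|A_t|\ge m$, and $d_t$ is uniform in $A_t$. Lemma B.2 and (6) give

$$\frac mb\sum_{d\in I}\operatorname{tr}(BG_d)\le2(\log R+\delta_I)+3R\le5R+2\delta_I .$$

The claim follows because $b/m\le2$. ∎

### B.4 Collapse at Low Rank

*Proof of Theorem 3.2.* Take $B$ and $\gamma$ from Lemma B.1, with $\mathbb F=\mathbb C$ in case 1 and $\mathbb F=\mathbb R$ in case 2. Since $n\ge2$, Lemmas B.3 and B.4 give in the respective cases

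$$\sum_{d\in I}\operatorname{tr}(BG_d)\le5n(L+\delta_I).\tag{8}$$

Let $\beta\le1$ be the average that we want to bound. We may assume $\beta>0$, and we put $\lambda=\log(2/\beta)\ge\log2$.

*Revealing the input.* Draw $\mathbf x$ uniformly from $Y^D$, independently of $f$. Let $F_t$ be the tensor $f(x_1,\dots,x_t,\cdot)$ on $Y^{D-t}$. It inherits the rank hypothesis from $f$. Put

$$Z_t=n^{-(D-t)}\|F_t\|^2,\qquad\beta_t=\mathbb E\sqrt{Z_t}.$$

The sequence $Z_t$ is a martingale, so $1\ge\beta_0\ge\dots\ge\beta_D=\beta$. We show that $\beta_t$ drops by a constant factor over every sufficiently long block of coordinates.

Fix $t$ and $b\ge1$ with $t+b\le D$, and let $I=\{t+1,\dots,t+b\}$. On the event $Z_t>0$, define $\psi=F_t/\|F_t\|$ and

$$\alpha=1-\sum_{u\in Y^I}\sqrt{p_I(u)\,n^{-b}}=\frac1{2n^b}\sum_{u\in Y^I}\left(\sqrt{n^bp_I(u)}-1\right)^2 .$$

Since $Z_{t+b}=Z_t\,n^b\,p_I(x_{t+1},\dots,x_{t+b})$, we have

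$$\beta_t-\beta_{t+b}=\mathbb E\big[\sqrt{Z_t}\,\alpha\big].\tag{9}$$

There is an absolute constant $C_0$ such that

$$v\log v-v+1\le C_0(1+\log_+v)(\sqrt v-1)^2\qquad(v\ge0).$$

Indeed, the ratio of the two expressions extends continuously to $v=0$ and $v=1$, and has a finite limit at infinity. Averaging over the values $v=n^bp_I(u)\le n^b$ yields

$$\delta_I\le2C_0(1+\log n)\,b\,\alpha.\tag{10}$$

*A change of measure.* Let $\mathcal E$ be the event $\sqrt{Z_t}\ge\beta/2$, and let $\nu=\mathbb E[\sqrt{Z_t}\mathbf 1_{\mathcal E}]$. Then $\nu\ge\beta_t-\beta/2\ge\beta_t/2\ge\beta/2$. Let $\mu$ be the probability measure with density $\sqrt{Z_t}\mathbf 1_{\mathcal E}/\nu$. This density is at most $4Z_t/\beta^2=e^{2\lambda}Z_t$. By (9),

$$\beta_t-\beta_{t+b}\ge\tfrac12\beta_t\,\mathbb E_\mu\alpha.\tag{11}$$

*Using the covariance.* Let $Q=\sum_{d\in I}nB_d$, where $B_d$ applies $B$ to mode $d$. Then $\psi^{\mathrm T}Q\psi=\sum_{d\in I}\operatorname{tr}(BG_d)$.

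The function $s\mapsto\operatorname{tr}(e^{-snB}K/n)$ equals one at zero and has derivative $-\gamma$ there. Fix $s>0$, depending only on $k$, at which its value is at most $e^{-s\gamma/2}$.

Restricting the second moment hypothesis to principal submatrices, and using $k(x,x)=1$, gives $\mathbb E[Z_t\psi\psi^{\mathrm T}]\preceq(K/n)^{\otimes(D-t)}$. Jensen's inequality, applied to $\mu$ and to the spectral decomposition of $Q$, then shows that

$$\exp\left(-s\,\mathbb E_\mu\psi^{\mathrm T}Q\psi\right)\le\mathbb E_\mu\,\psi^{\mathrm T}e^{-sQ}\psi\le e^{2\lambda}\,\mathbb E\left[Z_t\psi^{\mathrm T}e^{-sQ}\psi\right]\le e^{2\lambda}\left(\operatorname{tr}\frac{e^{-snB}K}{n}\right)^{b}\le e^{2\lambda-s\gamma b/2}.$$

Together with (8), this gives

$$\frac{\gamma b}2-\frac{2\lambda}s\le5n\left(L+\mathbb E_\mu\delta_I\right).$$

*Iteration.* Choose

$$b=\left\lceil\frac4\gamma\left(5nL+\frac{2\lambda}s\right)\right\rceil .$$

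Then $\mathbb E_\mu\delta_I\ge\gamma b/(20n)$. By (10), $\mathbb E_\mu\alpha\ge2\theta$, where $\theta=\gamma/(80nC_0(1+\log n))$. By (11), $\beta_{t+b}\le(1-\theta)\beta_t$ whenever $t+b\le D$.

It follows that $\beta\le e^{-\theta\lfloor D/b\rfloor}$, so $\lfloor D/b\rfloor\le\lambda/\theta$. Since $\lambda\ge\log2$,

$$D\le b\,(1+\lambda/\theta)\le C\lambda(L+\lambda)$$

for a constant $C$ that depends only on $k$. One of $\lambda L$ and $\lambda^2$ is therefore at least $D/(2C)$. This means $\lambda\ge c\min\{\sqrt D,D/L\}$, as claimed. ∎

### B.5 Priors of Small Rank

*Proof of Theorem 3.3.* Suppose that $v(\mathbf x)\in\mathbb R^q$ is a random field of unit vectors with $\mathbb E\,v(\mathbf x)^{\mathrm T}v(\mathbf y)=k_D(\mathbf x,\mathbf y)$. Take independent copies $v_j$ and independent standard normal vectors $g_j\in\mathbb R^q$, and set

$$f(\mathbf x)=J^{-1/2}\sum_{j=1}^Jg_j^{\mathrm T}v_j(\mathbf x).$$

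This prior is calibrated, and each output is standard normal.

At $N$ inputs with kernel matrix $\Sigma$, the outputs are Gaussian given the $v_j$. Their conditional covariance $\widehat\Sigma$ satisfies $\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm F}^2\le N^2/J$. Couple the model and the GP as $\widehat\Sigma^{1/2}z$ and $\Sigma^{1/2}z$, with $z$ standard normal. The Powers–Størmer inequality gives

$$W_1^2\le\mathbb E\|\widehat\Sigma^{1/2}-\Sigma^{1/2}\|_{\rm F}^2\le\sqrt N\,\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm F}\le(N^3/J)^{1/2}.$$

It remains to construct $v$ in each case.

*Sign kernels.* Take $v(\mathbf x)=\prod_d\varphi(x_d)^{\mathrm T}w_d$. The $w_d$ are independent copies of the vector in Definition 2.4, each multiplied by an independent uniform sign. Absorb $g_j$ into the first core and scale every column by $J^{-1/(2D)}$. The result is an i.i.d. prior of rank $J$.

*Phase kernels.* Take the same product, now with values in $\mathbb C\cong\mathbb R^2$. The polynomial

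$$\pi_{\mathbf x}(t)=\prod_{d=1}^D\varphi(x_d)^{\mathrm T}(\operatorname{Re}w_d+t\operatorname{Im}w_d)$$

has degree at most $D$, and $v(\mathbf x)=\pi_{\mathbf x}(i)$. Lagrange interpolation gives constants $c_t\in\mathbb C$, independent of $\mathbf x$, with $\pi_{\mathbf x}(i)=\sum_{t=0}^Dc_t\pi_{\mathbf x}(t)$. Hence

$$g^{\mathrm T}v(\mathbf x)=\sum_{t=0}^D\operatorname{Re}(\bar gc_t)\,\pi_{\mathbf x}(t),$$

which is a real CPD model of rank $D+1$.

*Arbitrary kernels.* Let $q=2^M$, and for $1\le m\le M$ put

$$\Gamma_m=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(m-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathrm I_2^{\otimes(M-m)} .$$

These symmetric matrices anticommute and square to the identity. So $\Gamma(x)=\sum_m\varphi_m(x)\Gamma_m$ is orthogonal, and $\operatorname{tr}\Gamma(x)\Gamma(y)=q\,k(x,y)$. With independent Haar orthogonal matrices $O_d$ and a fixed unit vector $e$, put

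$$v(\mathbf x)=\Gamma(x_1)O_1\,\Gamma(x_2)O_2\cdots\Gamma(x_D)O_D\,e .$$

This is a unit vector. Since $\mathbb E\,O_d^{\mathrm T}\Gamma(x)\Gamma(y)O_d=k(x,y)\mathrm I$, averaging over $O_1,\dots,O_D$ in turn gives the required second moments. Each $g_j^{\mathrm T}v_j$ is a TT model of rank $q$, and their sum has rank at most $qJ$. ∎

### B.6 The Exact Exponent for I.I.D. Priors

*Proof of Theorem 3.4.* Rescale the columns to have identity covariance. An i.i.d. prior then has the form $f=R^{-1/2}\sum_r\Xi_r$, where the $\Xi_r$ are independent copies of $\Xi(\mathbf x)=\prod_d\xi_d(x_d)$.

*Upper bound.* Fix $w$ with $h(w)<\infty$, for instance a Gaussian vector, and center it by an independent uniform sign. Use its law in every core. Let $\zeta>0$ and $R=\lceil e^{(h(w)+2\zeta)D}\rceil$.

Because $\varphi(Y)$ spans $\mathbb R^M$, the finiteness of $h(w)$ implies $\mathbb E\|w\|^2\log_+\|w\|<\infty$. Also $|\xi(x)|\le\|w\|$. Hence the variables $\log\xi(x)^2$, each taken under the law with density $\xi(x)^2$, are uniformly integrable over $x\in\mathcal X$. Their means are at most $h(w)$.

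Under the law with density $\Xi(\mathbf x)^2$, the factors $\xi_d(x_d)$ remain independent. The weak law of large numbers for uniformly integrable independent variables, applied to their log-squares, gives

$$\sup_{\mathbf x\in\mathcal X^D}\mathbb E\left[\Xi(\mathbf x)^2\,\mathbf 1\{\Xi(\mathbf x)^2>e^{-\zeta D}R\}\right]\longrightarrow0 .$$

This implies Lindeberg's condition for any sequence of $N$-tuples of inputs. Along any subsequence on which their kernel matrices converge, the model and the GP therefore have the same Gaussian limit. Second moments are bounded, so their $W_1$ distance tends to zero. As the sequence of tuples was arbitrary, the prior is $(N,\varepsilon)$-accurate for all large $D$. We conclude that

$$\limsup_{D\to\infty}D^{-1}\log R_{\rm iid}(D)\le h(k).\tag{12}$$

*Lower bound.* Let $\rho$ be the corresponding limit inferior, and take accurate i.i.d. priors of minimal rank $R$ along a subsequence that attains it. Accuracy gives $\mathbb E|f(\mathbf x)|\ge a:=\sqrt{2/\pi}-\varepsilon>0$ at every input. For $p=2-D^{-1/2}$, the von Bahr–Esseen inequality gives

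$$a^2\le\mathbb E|f(\mathbf x)|^p\le2R^{1-p/2}\prod_d\mathbb E|\xi_d(x_d)|^p .$$

Take the infimum over $\mathbf x$. Some core $d$ then satisfies

$$\inf_x\mathbb E|\xi_d(x)|^p\ge e^{-(1-p/2)\rho_D},\qquad\rho_D=\frac{\log R}D+\frac{2\log(2/a^2)}{\sqrt D}\longrightarrow\rho .$$

The function $q\mapsto\log\mathbb E|\xi_d(x)|^q$ is convex and vanishes at $q=2$. The same bound therefore holds with any $q\in[1,p]$ in place of $p$.

The column laws of the selected cores have identity covariance, so a further subsequence converges weakly to the law of some $w$. Moments of order $q<2$ converge, and $\mathbb Eww^{\mathrm T}\preceq\mathrm I$ by Fatou's lemma. For $\xi(x)=\varphi(x)^{\mathrm T}w$ we obtain

$$\mathbb E|\xi(x)|^q\ge e^{-(1-q/2)\rho}\qquad(x\in\mathcal X,\ 1\le q<2).\tag{13}$$

Letting $q\uparrow2$ shows that $\mathbb E\xi(x)^2\ge1$. The positive semidefinite matrix $\mathrm I-\mathbb Eww^{\mathrm T}$ thus annihilates every $\varphi(x)$, and is zero. With $t=1-q/2$, inequality (13) now gives

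$$\mathbb E\,\frac{\xi(x)^2-|\xi(x)|^{2-2t}}{t}\le\frac{1-e^{-t\rho}}t\le\rho .$$

As $t\downarrow0$, the integrand increases to $\xi(x)^2\log\xi(x)^2$. By monotone convergence, $h(k)\le h(w)\le\rho$. Together with (12), this identifies the limit and shows that $w$ attains the infimum.

*The case $h(k)=0$.* By Jensen's inequality, $\mathbb E\xi(x)^2\log\xi(x)^2\ge0$, with equality exactly when $\xi(x)^2=1$ almost surely. If equality holds for all $x\in Y$, then almost surely the quadratic form $ww^{\mathrm T}-\mathrm I$ vanishes on $\varphi(Y)$, hence on $\varphi(\mathcal X)$. Since the infimum is attained, $h(k)=0$ exactly for sign kernels. ∎

### B.7 Optimal Ranks

*Proof of Theorem 3.1.* Theorem 3.3 with $J=\lceil N^3/\varepsilon^4\rceil$ gives the constant and linear upper bounds. Theorem 3.4 gives the two exponential entries for $R_{\rm iid}$. It also gives the exponential upper bound on $R_{\rm CPD}$, because $R_{\rm CPD}\le R_{\rm iid}$.

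An accurate prior satisfies $\mathbb E|f(\mathbf x)|\ge\sqrt{2/\pi}-\varepsilon>0$ at every input. By Theorem 3.2, $\min\{\sqrt D,D/L\}$ is then bounded, so $L=\Omega(D)$. This means $R_{\rm CPD}(D)=\Omega(D)$ when $k$ is not a sign kernel, and $R_{\rm CPD}(D)=e^{\Omega(D)}$ when $k$ is not a phase kernel. ∎
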